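# Differencing Out Grouped Fixed Effects under Independent Errors: Root-NT and Finite-Sample Inference When Units Switch Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the slope of a linear panel model with grouped fixed effects can be estimated without classifying any unit, even if units change groups in every period. The key assumption is that each error is independent of other units, of the past, and of current regressors and memberships. With $G_0$ groups, two of any $G_0+1$ units share a group, so antisymmetric functions of their residuals are exactly centered. The resulting estimator is $\sqrt{NT}$-consistent and asymptotically normal as $N\to\infty$. It allows lagged outcomes and needs no bound on $G_0$. Besides random sampling and mild bounds, it requires each linear combination of the regressors to take more than $G_0^2$ values, a count that cannot be lowered. The number of periods may be fixed, even at one. It may also grow at any rate if, in a positive fraction of periods, the groups have separated effects and linearly independent regressor distributions. Given a bound $G\geq G_0$, the same device yields confidence sets that are valid in finite samples without group separation. The exact cost of a loose bound is derived for short panels. In a cross-section with bounded regressors, smooth errors and nondegenerate group probabilities, the best valid set has diameter of order $N^{-1/(2\lfloor G/G_0\rfloor)}$.

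## 1 Introduction

Let a panel be generated by
$$
y_{it}=x_{it}\beta_0+\alpha_{g_{it}t}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1.1}
$$
Here $g_{it}\in\{1,\dots,G_0\}$ is the unobserved group of unit $i$ in period $t$, $\alpha_{gt}$ is an unobserved group-period effect, and $v_{it}$ is an error. Memberships may depend on the regressors in any way.

The outcome lies in $\mathbb R^d$ and $x_{it}$ is a $d\times K$ matrix, with $d$, $K$ and $G_0$ fixed. The usual model has $d=1$. A larger $d$ arises when $d$ dates with constant memberships are treated as one period. In particular, $T=1$ and $d>1$ describe a short panel with permanent groups and unrestricted serial dependence.

The grouped fixed effects model of Bonhomme and Manresa (2015) is the case $g_{it}=g_i$. Its estimators recover the groups from long individual histories and then control for them. Mugnier (2022) makes this recovery simple by comparing pairs of units through a third one, without an upper bound on $G_0$. He closes by asking whether finite-sample or uniform inference is possible.

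Reliance on classification is the obstacle. Classification needs $T\to\infty$, separated groups, and memberships that last. If memberships are drawn afresh each period and errors are normal, even an analyst who knows all parameters misclassifies a positive fraction of observations. The matrix $(\alpha_{g_{it}t})$ then typically has full rank, so factor methods do not apply either.

This paper differences the effects out instead. Suppose there are two groups, and let $u_1,u_2,u_3$ be the residuals $y_{it}-x_{it}\beta_0$ of three units in one period. Two of these units share a group. Exchanging their errors changes the sign of
$$
(u_1-u_2)(u_1-u_3)(u_2-u_3)
$$
and leaves its distribution unchanged. The product is therefore symmetric about zero, whichever pair it is and whatever the effects are. Three results follow from this observation and the rank restriction behind it.

1. **Estimation** (Theorem 3.2). A polynomial-time estimator is $\sqrt{NT}$-consistent and asymptotically normal, with no bias correction and no bound on $G_0$. Units are randomly sampled, errors satisfy the independence assumption, and $x_{it}\delta$ must take more than $G_0^2$ values for each $\delta\ne0$. For fixed $T\ge1$, only mild bounds are needed in addition. For $T$ growing at any rate, the groups must also be distinguishable, in effects and in regressor distributions, in a positive fraction of periods.

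2. **Finite-sample inference** (Theorem 4.1). Given $G\geq G_0$, an explicit confidence set has at least nominal coverage for all $N\ge 2G+2$ and $T\ge1$. Coverage requires only that errors be conditionally independent, with a common distribution within each group and period. If $G=G_0$ and the conditions for growing $T$ hold, its diameter is $O_p((NT)^{-1/2})$.

3. **The cost of a loose bound** (Theorem 4.2). Consider a short panel with $d$ dates, bounded regressors, a smooth error density and nondegenerate group probabilities. The optimal diameter of a confidence set valid for up to $G$ groups is of order
$$
N^{-1/(2m)},\qquad m=\min\Big\{k\geq1:\ G_0\tbinom{d+k}{d}>G\Big\}.
$$
One set attains this rate without knowledge of $G_0$. In particular, the parametric rate is available if and only if $G<(d+1)G_0$.

Independence is stronger than the zero-correlation conditions of Mugnier (2022). It rules out, for example, error variances that vary continuously with the regressors. Some strengthening is unavoidable, because mean independence does not identify $\beta_0$ in (1.1) for any $T$ (Remark 3). The method does not estimate memberships, and no efficiency or simulation results are offered.

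**Related Literature.** Hahn and Moon (2010), Bonhomme and Manresa (2015), Chetverikov and Manresa (2022) and Mugnier (2022) obtain slope inference from consistent classification. Lumsdaine, Okui and Wang (2023) let memberships change at a common break date. Armstrong, Weidner and Zeleneev (2022) give asymptotic intervals that do not need separation, for low-rank effects in panels with both dimensions large. Ahn, Lee and Schmidt (2013) and Higgins (2021) allow fixed $T$, but need permanent loadings and more periods than factors. Dzemski and Okui (2024) and Akgun and Okui (2025) study inference on memberships and on group-specific coefficients.

Several ingredients come from work on finite mixtures. Kitamura and Laage (2018) use independence of errors and regressors to identify mixture regressions from one cross-section, including a two-component model with regressor-dependent weights. That latent classes bound the rank of a cross-moment matrix or operator is used by Sgouritsa et al. (2013), Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021). The coverage argument in Theorem 4.2(a) follows the singular value thresholding of Kwon and Mbakop. Kernel cross-moment operators are as in Gretton et al. (2005), and unbiased estimation of minors appears in Drton, Massam and Olkin (2008).

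The lower bound uses moment matching, as in the study of overfitted mixtures (Chen, 1995; Heinrich and Kahn, 2018; Wu and Yang, 2020). Zhu (2019) finds a related cost of not knowing the number of factors. The differencing device extends pairwise differencing (Honoré and Powell, 1994) to unknown pairs. To my knowledge, the three results above have no counterpart in these literatures.

Section 2 defines the estimator. Sections 3 and 4 give its large-sample properties and the finite-sample results, and Section 5 concludes. The Appendix contains extensions and proofs.

**Notation.** An element $M$ of a tensor product of two Hilbert spaces is identified with a Hilbert–Schmidt operator. Its singular values are $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, and $M^*$ is its adjoint. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or Hilbert–Schmidt norm. Exterior products are normalized so that $\langle a_0\wedge\dots\wedge a_r,\tilde a_0\wedge\dots\wedge\tilde a_r\rangle=\det(\langle a_k,\tilde a_l\rangle)$. Positive constants $c$ and $C$ may change from line to line and never depend on $N$ or $T$.

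## 2 Three-step estimation

### 2.1 Differencing within blocks of units

Let $\mathcal F_t$ be generated by all regressors, memberships and effects up to period $t$, and by all errors before period $t$.

**Assumption 1.** Given $\mathcal F_t$, the errors $v_{1t},\dots,v_{Nt}$ are independent, and units in the same group in period $t$ have the same error distribution.

A single product of differences need not identify $\beta_0$, so a richer family of antisymmetric functions is used. Define
$$
a(x)=\big(\tau\mapsto e^{\mathrm i\tau'\mathrm{vec}(x)}\big),\qquad h(u)=\big(s\mapsto e^{\mathrm is'u}\big).
$$
These lie in $L^2$ of the standard product Cauchy law on $\mathbb R^{dK}$ and of the standard normal law on $\mathbb R^d$, respectively. Let $\mathcal H_x$ and $\mathcal H_y$ be the real Hilbert subspaces of functions with $f(-s)=\overline{f(s)}$. Then
$$
\langle a(x),a(\tilde x)\rangle=e^{-|x-\tilde x|_1},\qquad \langle h(u),h(\tilde u)\rangle=e^{-\|u-\tilde u\|^2/2}, \tag{2.1}
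$$
where $|\cdot|_1$ is the sum of absolute entries.

Fix an *order* $r\ge1$ and put $n=\lfloor N/(2r+2)\rfloor$. Without using the data, form disjoint blocks $B_1,\dots,B_{2n}$ of $r+1$ units each. Let
$$
\xi_{jt}(b)=\Big(\bigwedge_{i\in B_j}a(x_{it})\Big)\otimes\Big(\bigwedge_{i\in B_j}h(y_{it}-x_{it}b)\Big).
$$
By Hadamard's inequality, $\|\xi_{jt}(b)\|\leq1$.

**Lemma 2.1 (Exact differencing).** *Let Assumption 1 hold and $r\geq G_0$. Given $\mathcal F_t$, the vectors $\xi_{jt}(\beta_0)$, $j\le 2n$, are independent and symmetric about zero.*

*Proof.* The blocks are disjoint, which gives independence. Each block contains two units from one group, and the first such pair is $\mathcal F_t$-measurable. Exchanging their errors preserves the conditional law. It also exchanges their residuals, which changes the sign of the second exterior product. ∎

### 2.2 A criterion without incidental parameter bias

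Let $\bar\xi_{1t}$ and $\bar\xi_{2t}$ be the averages of $\xi_{jt}$ over the first $n$ and the last $n$ blocks. Define
$$
\widehat Q_r(b)=\frac1T\sum_{t=1}^T\langle\bar\xi_{1t}(b),\bar\xi_{2t}(b)\rangle .
$$
No infinite-dimensional object has to be computed. Each $\langle\xi_{jt},\xi_{lt}\rangle$ is a product of two determinants of size $r+1$ with entries given by (2.1).

Under random sampling of units, $\widehat Q_r(b)$ has expectation
$$
Q_r(b)=\frac1T\sum_{t=1}^T\|\mu_t(b)\|^2,\qquad \mu_t(b)=\mathbb E\,\xi_{jt}(b).
$$
Lemma A.1 shows that $\mu_t(b)=0$ exactly when the cross-moment operator
$$
M_t(b)=\mathbb E\,[a(x_{it})\otimes h(y_{it}-x_{it}b)]
$$
has rank at most $r$. No period-specific parameter is estimated, so no bias accumulates as $T$ grows.

### 2.3 The estimator

Let $\mathcal B\subset\mathbb R^K$ be the parameter set. Take a finite grid $\mathcal B_N\subset\mathcal B$ that comes within $\eta_N$ of every point of $\mathcal B$. Take also a threshold $c_N\to0$ such that $c_N/(\eta_N+N^{-1})\to\infty$.

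1. **Order selection.** Let $\widehat r$ be the smallest $r\ge1$ with $\min_{b\in\mathcal B_N}\widehat Q_r(b)\leq c_N$.
2. **Preliminary slope.** Let $\widehat\beta^1$ minimize $\widehat Q_{\widehat r}$ over $\mathcal B_N$.
3. **Refinement.** Starting from $\widehat\beta^1$, take $\lceil\log_2(NT)\rceil$ Newton steps on $\widehat Q_{\widehat r}$. Call the result $\widehat\beta$.

If a step is undefined, return any value. This event has vanishing probability.

Write $\bar\xi_{-j,t}$ for the average over the half that does not contain block $j$, and $\partial$ for differentiation in $b$. Then $\nabla\widehat Q_r=\sum_j\widehat s_j$, where
$$
\widehat s_j(b)=\frac1{nT}\sum_{t=1}^T\partial\bar\xi_{-j,t}(b)^*\,\xi_{jt}(b).
$$
The variance estimator, evaluated at $\widehat r$ and $\widehat\beta$, is
$$
\widehat V=(\nabla^2\widehat Q)^{-1}\Big(\sum_j\widehat s_j\widehat s_j'\Big)(\nabla^2\widehat Q)^{-1}.
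$$

**Remark 1 (Computation).** For bounded $r$, evaluating $\widehat Q_r$ and its first two derivatives takes $O(N^2T)$ operations. The total cost is $O((|\mathcal B_N|+\log NT)N^2T)$ with probability approaching one. The grid may grow arbitrarily slowly.

## 3 Large-sample properties

### 3.1 Identification

**Assumption 2.** The effects $\alpha_{gt}$ are nonrandom. The histories $(x_{it},g_{it},v_{it})_{t\le T}$ are i.i.d. across units. Each $v_{it}$ is independent of $\big((x_{is},g_{is})_{s\leq t},(v_{is})_{s<t}\big)$.

**Assumption 3.**

(a) $\mathcal B$ is a fixed compact convex set, and $\beta_0$ is a fixed interior point.

(b) For all $g$ and $t$: $\|\alpha_{gt}\|\le C$, $\mathbb E\|x_{it}\|^4\le C$, $\mathbb E\log(1+\|v_{it}\|)\leq C$, and $v_{it}$ has a density bounded by $C$.

(c) For all $t$, all unit vectors $\delta$ and all sets $S\subset\mathbb R^d$ of $G_0^2$ points: $\mathbb E\min\{1,\mathrm{dist}(x_{it}\delta,S)\}\geq c$.

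Assumption 2 implies Assumption 1. It allows lagged outcomes as regressors, and memberships that respond to past shocks. The error law may change over time, and no stationarity or mixing is imposed on regressors or memberships. Appendix B.1 lets the error law differ across groups as well. For a fixed distribution, Assumption 3(c) says only that $x_{it}\delta$ is not concentrated on $G_0^2$ points for any $\delta\neq0$.

**Proposition 3.1 (Identification from one period).** *Under Assumptions 2 and 3, for every $t$ and every $b\neq\beta_0$,*
$$
\operatorname{rank}M_t(\beta_0)\leq G_0<\operatorname{rank}M_t(b).
$$

**Remark 2 (The count is sharp).** Let $x=g+G_0\tilde g$, where $(g,\tilde g)$ is uniform on $\{0,\dots,G_0-1\}^2$. Then $x$ takes $G_0^2$ values, and $y=g+v=x-G_0\tilde g+v$. Slopes $0$ and $1$ are both consistent with $G_0$ groups.

**Remark 3 (Mean independence is not enough).** Let observations be i.i.d. over $i$ and $t$, with $x\in[-1,1]$ and centered errors. Let the slope be $0$ and the effect be $\pm1$ with probability $(1\pm x)/2$. Then $\mathbb E[y-x\mid x]=0$. The same data thus follow a one-group model with slope $1$ and mean-independent errors.

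### 3.2 Asymptotic distribution

**Assumption 4.** One of the following holds.

(a) $T$ and the distribution of a unit's history do not depend on $N$.

(b) $T=T_N\geq1$ is arbitrary, and $T^{-1}\sum_t\sigma_{G_0}(M_t(\beta_0))\geq c$.

Case (b) replaces the usual separation condition. In a positive fraction of periods, the groups must be non-negligible, their effects separated, and their regressor distributions uniformly linearly independent. Case (a) places no restriction on how the groups differ.

Let $r_0=\max_t\operatorname{rank}M_t(\beta_0)$. Then $r_0\le G_0$, with equality in case (b). In case (a), $r_0$ can be smaller, because groups unrelated to the regressors need not be differenced out.

**Theorem 3.2 (Asymptotic distribution).** *Let Assumptions 2–4 hold. As $N\to\infty$, $\Pr(\widehat r=r_0)\to1$ and*
$$
\widehat V^{-1/2}(\widehat\beta-\beta_0)\overset{d}{\to}\mathcal N(0,I_K).
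$$
*With probability approaching one, the eigenvalues of $NT\,\widehat V$ lie in a fixed compact subset of $(0,\infty)$.*

## 4 Finite-sample inference

Theorem 3.2 uses no bound on $G_0$, but its approximation is not uniform over all group structures. Now suppose the analyst specifies $G\geq G_0$ and a level $\gamma\in(0,1)$.

### 4.1 A confidence set for any number of periods

Use blocks of order $r=G$. Put $\widetilde D_t(b)=\partial\bar\xi_{1t}(b)/(1+\|\partial\bar\xi_{1t}(b)\|)$ and
$$
R(b)=\frac1T\sum_t\|\bar\xi_{2t}(b)\|^2,\qquad S(b)=\frac1T\sum_t\widetilde D_t(b)^*\bar\xi_{2t}(b).
$$
Define
$$
\mathcal C=\Big\{b\in\mathcal B:\ R(b)\leq\frac2{\gamma n},\quad \|S(b)\|^2\leq\frac2{\gamma nT}\Big\}.
$$
The first inequality excludes distant values of $b$. The second pools local information across periods.

**Theorem 4.1 (Finite-sample coverage).**

(a) *If Assumption 1 holds, $\beta_0\in\mathcal B$ and $G\geq G_0$, then $\Pr(\beta_0\in\mathcal C)\geq1-\gamma$ for all $N\geq2G+2$ and $T\geq1$.*

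(b) *If Assumptions 2, 3 and 4(b) hold and $G=G_0$, then $\sup_{b\in\mathcal C}\|b-\beta_0\|=O_p((NT)^{-1/2})$ as $N\to\infty$.*

Part (a) needs no moments, no separation and no minimum group size. The regressors may be arbitrarily dependent across units. Rejecting when $\mathcal C$ is empty is a level-$\gamma$ test of the model with at most $G$ groups.

### 4.2 The cost of overstating the number of groups

Let $T=1$, so that the panel consists of $d$ stacked dates, and drop the index $t$. Define $\widehat M(b)=N^{-1}\sum_ia(x_i)\otimes h(y_i-x_ib)$ and
$$
\mathcal C^\dagger=\Big\{b\in\mathcal B:\ \sigma_{G+1}(\widehat M(b))\leq\frac{1+\sqrt{\log(1/\gamma)}}{\sqrt N}\Big\}.
$$
The squared singular values of $N\widehat M(b)$ are the eigenvalues of the product of the two $N\times N$ Gram matrices given by (2.1). Write $p_g(x)=\Pr(g_i=g\mid x_i=x)$.

**Assumption 5.** The distribution does not depend on $N$, $x_i$ is bounded, and $\alpha_1,\dots,\alpha_{G_0}$ are distinct. For each $\delta\neq0$, the random variables $(x_i\delta)^\kappa p_g(x_i)$, indexed by $g\le G_0$ and multi-indices $\kappa\in\mathbb N^d$, are linearly independent.

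This is the nondegeneracy condition mentioned in the Introduction. When $x_i$ has a density, its last part holds if $G_0=1$, if the groups partition the regressor space into sets of positive probability, or if $p_g$ is a multinomial logit with distinct slope vectors. Recall that
$$
m=\min\Big\{k\geq1:\ G_0\tbinom{d+k}{d}>G\Big\}.
$$

**Theorem 4.2 (Optimal diameter).** *Let $T=1$ and $G\geq G_0$.*

(a) *If Assumption 1 holds and $\beta_0\in\mathcal B$, then $\Pr(\beta_0\in\mathcal C^\dagger)\geq1-\gamma$ for all $N$.*

(b) *Under Assumptions 2, 3(a) and 5, $\sup_{b\in\mathcal C^\dagger}\|b-\beta_0\|=O_p(N^{-1/(2m)})$.*

(c) *Suppose in addition that $v_i$ has a positive $C^m$ density $f$ with $\mathbb E\,\Lambda(v_i)^{2m}<\infty$, where*
$$
\Lambda(u)=\max_{|\kappa|\leq m}\ \sup_{\|w\|\leq1}\frac{|\partial^\kappa f(u+w)|}{f(u)}.
$$
*Let $\mathcal C'$ be any confidence set with coverage at least $1-\gamma$ under every model with at most $G$ groups that satisfies Assumption 2 and has its slope in $\mathcal B$. For each $\zeta>0$ there is $c>0$ such that*
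$$
\liminf_{N\to\infty}\Pr\big(\operatorname{diam}\mathcal C'\geq cN^{-1/(2m)}\big)\geq1-2\gamma-\zeta .
$$

Normal and Student errors satisfy the condition in (c). The lower bound holds at each such distribution, not only at a least favorable one.

When $d=1$, $m=\lfloor G/G_0\rfloor$. A bound below twice the true number of groups therefore costs nothing in rate, and each further multiple raises $m$ by one. With normal errors and no bound at all, no uniformly valid set shrinks at a polynomial rate.

## 5 Conclusion

With independent errors, inference on the slope of a grouped fixed effects model does not require recovering the groups. It is enough that every block of $G_0+1$ units contains a matching pair. This removes the need for long panels and permanent memberships, and it delivers finite-sample coverage.

Three questions remain open. The first is the efficiency bound. The second is the optimal diameter when $T$ grows and $G>G_0$. The third is the worst-case rate over all group structures, for which Appendix B.2 gives only a polynomial upper bound.

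# Appendix

## A Rank properties of the cross-moment operator

Fix one period and drop the indices. Let $v$ be independent of $(x,g)$, with characteristic function $\varphi$. Put
$$
A(f)=\mathbb E[f(x)a(x)],\qquad H(u)=\mathbb E\,h(u+v),\qquad z=x(\beta_0-b).
$$
Then
$$
M(b)=\mathbb E[a(x)\otimes\bar h(x)],\qquad \bar h(x)=\sum_gp_g(x)H(\alpha_g+z). \tag{A.1}
$$
The map $h$ has bounded derivatives of every order, and $u\mapsto\langle w,h(u)\rangle$ is real analytic for each $w$. Two further facts are used repeatedly.

**(F1)** $A$ is injective on integrable functions of $x$. This is uniqueness of Fourier transforms of finite signed measures.

**(F2)** The vectors $\partial^\kappa H(u)$, $(\kappa,u)\in\mathbb N^d\times\mathbb R^d$, are linearly independent. Indeed, they are the functions $(\mathrm is)^\kappa e^{\mathrm is'u}\varphi(s)$, and $\varphi\neq0$ near the origin. A nontrivial exponential polynomial cannot vanish on an open set.

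Let $U\subset\mathcal H_x$ and $W\subset\mathcal H_y$ be spanned by the singular vectors of $M(\beta_0)$ with positive singular values. Let $\Pi=P_U^\perp\otimes P_W^\perp$ be the tensor product of the projections on their orthogonal complements. Write $D=\partial\mu(\beta_0)$.

**Lemma A.1.** *For i.i.d. units and order $r$,*
$$
\|\mu(b)\|^2=((r+1)!)^2\sum_{k_0<\dots<k_r}\ \prod_{l=0}^r\sigma_{k_l}(M(b))^2 .
$$
*If $\mathbb E\|x\|<\infty$ and $M(\beta_0)$ has rank at most $r$, with singular values $\sigma_k$, then*
$$
\|D\delta\|=(r+1)!\,\sigma_1\cdots\sigma_r\,\|\Pi\,\partial M(\beta_0)\delta\| .
$$

*Proof.* This is a form of the Cauchy–Binet–Andréief identity. The map
$$
\Phi(a_0\otimes h_0,\dots,a_r\otimes h_r)=(a_0\wedge\dots\wedge a_r)\otimes(h_0\wedge\dots\wedge h_r)
$$
extends to a bounded symmetric multilinear map. Independence gives $\mu=\Phi(M,\dots,M)$. Substitute the singular value decomposition $M=\sum_k\sigma_ke_k\otimes f_k$. Terms with a repeated index vanish. Each set of distinct indices appears $(r+1)!$ times, and different sets give orthonormal vectors. This proves the first formula.

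For the second, put $J=\partial M(\beta_0)\delta$. Then
$$
D\delta=(r+1)\Phi(M,\dots,M,J)=(r+1)!\,\sigma_1\cdots\sigma_r\,\Phi(e_1\otimes f_1,\dots,e_r\otimes f_r,J).
$$
This is zero if the rank is below $r$. Otherwise, expanding $J$ in completed orthonormal bases shows that the last factor has norm $\|\Pi J\|$. ∎

**Lemma A.2.**

(a) *$M(\beta_0)$ has rank at most $G_0$. If $M(b)$ has rank $L<\infty$, then $z$ is concentrated on at most $LG_0$ points.*

(b) *If $\mathbb E\|x\|<\infty$ and $\Pi\,\partial M(\beta_0)\delta=0$, then $x\delta$ is concentrated on at most $G_0$ points.*

*Proof.* Merge groups with equal effects.

(a) The first claim follows from $M(\beta_0)=\sum_gA(p_g)\otimes H(\alpha_g)$.

Let $W_b\subset\mathcal H_y$ be the $L$-dimensional singular space of $M(b)$. If $w\perp W_b$, then $A(\langle w,\bar h\rangle)=0$, so $\langle w,\bar h(x)\rangle=0$ almost surely by (F1). By separability, $\bar h(x)\in W_b$ on a set of probability one.

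Let $\mathrm{top}(x)$ be the lexicographically largest point $\alpha_g+z$ with $p_g(x)>0$. Vectors $\bar h(x)$ with different tops are linearly independent by (F2), since the largest top in a linear combination occurs only once. Hence $\mathrm{top}$ takes at most $L$ values on that set. As $z=\mathrm{top}(x)-\alpha_g$ for some $g$, the claim follows.

(b) Now put $z=x\delta$ and $\mathcal P=\operatorname{span}\{p_g\}$. Then $U\subset A(\mathcal P)$ and $W\subset\operatorname{span}\{H(\alpha_g)\}$. Also,
$$
-\partial M(\beta_0)\delta=\sum_g\sum_{k=1}^dA(z_kp_g)\otimes\partial_kH(\alpha_g).
$$
The vectors $P_W^\perp\partial_kH(\alpha_g)$ are linearly independent by (F2). The hypothesis therefore gives $A(z_kp_g)\in U$, and so $z_kp_g\in\mathcal P$ by (F1), for all $k$ and $g$.

Since $1\in\mathcal P$, the space $\mathcal P$ contains every polynomial in $z$. If the support of $z$ had $G_0+1$ points, interpolation would give $G_0+1$ linearly independent such polynomials. This contradicts $\dim\mathcal P\leq G_0$. ∎

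Proposition 3.1 follows from Lemma A.2(a) and Assumption 3(c).

For order $r_0$, define
$$
\Sigma_\beta=\frac1T\sum_tD_t^*D_t,\qquad \psi_j=\frac1{\sqrt T}\sum_tD_t^*\xi_{jt}(\beta_0),\qquad\Omega_\beta=\operatorname{Var}(\psi_j).
$$
By Lemma A.1, $\mu_t(\beta_0)=0$ for every $t$. Hence $\mathbb E\psi_j=0$ and $\nabla^2Q_{r_0}(\beta_0)=2\Sigma_\beta$.

**Lemma A.3.** *Under Assumptions 2–4, for all $b\in\mathcal B$,*
$$
Q_r(b)\geq c\quad(1\le r<r_0),\qquad Q_{r_0}(b)\geq c\|b-\beta_0\|^2 .
$$
*Moreover, the eigenvalues of $\Sigma_\beta$ and $\Omega_\beta$ lie in $[c,C]$, and $\mathbb E\|\psi_j\|^4\leq C$.*

*Proof.* Describe a period by the triple $P$ formed by the law of $(x,g)$, the law of $v$, and the effects. The triples satisfying Assumption 3(b)–(c) form a weakly compact set: they are tight, and each bound passes to weak limits.

On this set, $M$, $\mu$ and their first derivatives in $b$ are jointly continuous in $(P,b)$, by the Skorokhod representation and uniform integrability. Their second derivatives are uniformly bounded.

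Let $\mathcal K$ be the compact subset where $\sigma_{r_0}(M(\beta_0))\geq c'$ and $\sigma_{r_0+1}(M(\beta_0))=0$. For small $c'>0$, it contains at least a fraction $c'$ of the periods. In case 4(b) this holds because all singular values are at most one. In case 4(a), choose $c'$ so that $\mathcal K$ contains every period of rank $r_0$.

By Lemmas A.1 and A.2, every $P\in\mathcal K$ has the following properties:

- For $r<r_0$, $\mu(b)\neq0$ for all $b$.
- For $r=r_0$, $\mu(b)\neq0$ for $b\ne\beta_0$, and $D$ is injective.

Compactness gives $\|\mu(b)\|\ge c$ in the first case and $\|D\delta\|\geq c\|\delta\|$ in the second. A Taylor expansion near $\beta_0$, and compactness away from it, then give $\|\mu(b)\|\geq c\|b-\beta_0\|$ for $r=r_0$. Averaging over periods proves the lower bounds on $Q_r$ and $\Sigma_\beta$.

Next, for unit $\delta$, let $V(P,\delta)$ be the expected variance of $\langle D\delta,\xi(\beta_0)\rangle$ given the block's regressors and memberships. It is half the mean squared change under an independent redraw of the errors, so it is continuous.

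Suppose that $V(P,\delta)=0$. For almost every value of the regressors, the analytic function
$$
(u_0,\dots,u_{r_0})\mapsto\Big\langle D\delta,\ \bigwedge_ia(x_i)\otimes\bigwedge_ih(u_i)\Big\rangle
$$
is then constant on a set of positive Lebesgue measure, and hence everywhere. Thus $\langle D\delta,\mu(b)\rangle$ does not depend on $b$, and differentiation gives $\|D\delta\|^2=0$. This is impossible on $\mathcal K$, so $V\geq c$ there.

In case 4(b), $r_0=G_0$, and the terms of $\psi_j$ are martingale differences by Lemma 2.1. Hence $\delta'\Omega_\beta\delta\geq T^{-1}\sum_tV(P_t,\delta)\geq c$.

In case 4(a), let $t^*$ be the last period of rank $r_0$. Then $D_t=0$ for $t>t^*$, and conditioning on $\mathcal F_{t^*}$ gives $\delta'\Omega_\beta\delta\geq V(P_{t^*},\delta)/T\geq c$.

Finally, $\|D_t\|\leq C$. The upper bounds are then immediate in case 4(a), and follow from Burkholder's inequality in case 4(b). ∎

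## B Extensions

### B.1 Group-specific error distributions

Let $d=1$. Modify Assumption 2 so that, given the past and $(x_{it},g_{it})$, the law of $v_{it}$ may depend on $g_{it}$ and $t$. Within one period, let $\varphi_g$ be the characteristic function of $\alpha_g+v$ in group $g$.

**Proposition B.1.** *Suppose that $\mathbb E\|x\|<\infty$ and that the $\varphi_g$ are linearly independent. For each $\delta\neq0$, suppose that $z=x\delta$ is not concentrated on a countable set, and that the $2G_0$ variables $p_g$, $zp_g$ are linearly independent. Then $M(\beta_0)$ has rank $G_0$, $M(b)$ has infinite rank for $b\neq\beta_0$, and $\Pi\,\partial M(\beta_0)$ is injective.*

*Proof.* Since $M(\beta_0)=\sum_gA(p_g)\otimes\varphi_g$, its rank is $G_0$ and $W=\operatorname{span}\{\varphi_g\}$. Next,
$$
-\Pi\,\partial M(\beta_0)\delta=\sum_gP_U^\perp A(zp_g)\otimes P_W^\perp(\mathrm is\varphi_g),
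$$
and the first factors are linearly independent. If the sum vanished, $W$ would be stable under multiplication by $\mathrm is$. It would then contain every $(\mathrm is)^k\varphi_1$, which is impossible in finite dimension.

Suppose $M(b)$ has finite rank, and take $\delta=\beta_0-b$. As in Lemma A.2(a), $e^{\mathrm isz}\sum_gp_g(x)\varphi_g(s)$ lies almost surely in the complex span of linearly independent continuous functions $\chi_1,\dots,\chi_L$.

Choose $s_1,\dots,s_{G_0+L}$ so that the matrices $(\varphi_g(s_j))_{j\leq G_0}$ and $(\chi_l(s_j))_{j>G_0}$ are nonsingular. After a small perturbation, all subset sums of the $s_j$ are distinct. By Laplace expansion,
$$
z\mapsto\det\big[\,e^{\mathrm is_jz}\varphi_g(s_j)\ \big|\ \chi_l(s_j)\,\big]
$$
is a nonzero exponential sum, so it has countably many zeros. But it vanishes at $x\delta$ almost surely, a contradiction. ∎

The common error law is needed in the proofs of Theorems 3.2 and 4.1(b) only for Lemma A.2. Both results therefore continue to hold if the periods range over a fixed weakly compact family satisfying Proposition B.1 and, for each group, Assumption 3(b).

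### B.2 Uniform shrinkage without separation

**Proposition B.2.** *Let $T=d=1$ and let Assumption 3(a) hold. Consider all distributions that satisfy Assumption 2 with at most $G$ groups, for which $|\alpha_g|$, $\|x\|$, $\mathbb E|v|$ and the density of $xe$ for every unit vector $e$ are bounded by a constant $C_0$. Uniformly over this class,*
$$
\sup_{b\in\mathcal C^\dagger}\|b-\beta_0\|=O_p\big(N^{-1/(4G^2)}\big).
$$

*Proof.* Write $\beta_0-b=\varepsilon e$ with $\|e\|=1$, and put $z=xe$. Repeat effects if necessary to have $G$ of them. By (C.3) below, it suffices to show that $\sigma_{G+1}(M(b))\geq c\varepsilon^{2G^2}$.

Put $c_1=1/(4C_0G^3)$. For any $\eta\in(0,1)$, one can successively choose $z_0,\dots,z_G\in[-C_0,C_0]$ such that, for all $j\ne l$ and all $g,\tilde g$,
$$
|\alpha_g+\varepsilon z_j-\alpha_{\tilde g}-\varepsilon z_l|\geq c_1\varepsilon,\qquad\Pr(|z-z_j|\leq\eta)\geq c\eta .
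$$
Indeed, the forbidden values at each step have Lebesgue measure at most $2G^3c_1$, and hence probability at most $1/2$. Some interval of length $\eta$ therefore carries admissible mass at least $c\eta$.

Define
$$
q_j(u)=\prod_g(u-\alpha_g-\varepsilon z_j)^2,\qquad f_j=\prod_{l\neq j}q_l .
$$
Let $u=\alpha_g+\varepsilon z$ with $|z-z_j|\leq2\eta\le c_1/2$, and let $l\neq j$. Each linear factor of $q_l(u)$ has modulus at least $c_1\varepsilon/2$. The corresponding factor of $q_j(u)$ is at most a constant times as large, and for group $g$ the ratio is at most $4\eta/c_1$. For a small constant $\eta$, it follows that $q_j(u)\leq q_l(u)/(2G)$. Therefore
$$
\sum_{l\neq j}f_l(u)\leq\tfrac12f_j(u),\qquad f_j(u)\geq c\varepsilon^{2G^2}. \tag{B.1}
$$

Take a real function $\omega$ that is at least $c$ on the bounded range of $\alpha_g+\varepsilon z$, and whose Fourier transform is smooth and supported in $|s|\leq1/(2C_0)$. On this interval $|\varphi|\geq1/2$. Fourier inversion thus gives $\omega f_l=\langle w_l,H(\cdot)\rangle$ with $\|w_l\|\leq C$.

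Take also smooth functions $\chi_j(x)\in[0,1]$ with uniformly bounded supports and derivatives. On $\|x\|\le C_0$, let $\chi_j$ equal one if $|z-z_j|\leq\eta$ and zero if $|z-z_j|\geq2\eta$. The Cauchy density decays only polynomially, so $\chi_j=\langle\tilde w_j,a(\cdot)\rangle$ with $\|\tilde w_j\|\leq C$.

By (B.1), the matrix with entries
$$
\langle\tilde w_j\otimes w_l,M(b)\rangle=\mathbb E\big[\chi_j(x)\,(\omega f_l)(\alpha_g+\varepsilon z)\big]
$$
has diagonal entries of at least $c\varepsilon^{2G^2}$. In each row, the other entries are nonnegative and sum to at most half the diagonal entry. Its smallest singular value, and hence $\sigma_{G+1}(M(b))$, is at least $c\varepsilon^{2G^2}$. ∎

## C Proofs of the results

### C.1 Proof of Theorem 3.2

*1. Uniform convergence.* Fix $r\leq r_0$. For $k\leq3$,
$$
\sup_b\|\partial^k\xi_{jt}(b)\|\leq C\Big(1+\sum_{i\in B_j}\|x_{it}\|\Big)^k .
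$$
Blocks are i.i.d. and the regressors have bounded fourth moments. Hence
$$
\mathbb E\|\partial^k\bar\xi_{lt}(b)-\partial^k\mu_t(b)\|^2\leq C/n,\qquad k\leq2,\quad l=1,2 .
$$
By Cauchy–Schwarz, $\mathbb E\|\partial^k\widehat Q_r(b)-\partial^kQ_r(b)\|\leq Cn^{-1/2}$ for each $b$. Also $\mathbb E\sup_b\|\partial^{k+1}\widehat Q_r(b)\|\leq C$. Approximating $\mathcal B$ by a finite net gives
$$
\sup_{b\in\mathcal B}\|\partial^k\widehat Q_r(b)-\partial^kQ_r(b)\|=o_p(1),\qquad k=0,1,2. \tag{C.1}
$$

*2. Order selection and consistency.* For $r<r_0$, Lemma A.3 and (C.1) give $\min_{\mathcal B_N}\widehat Q_r>c_N$ with probability approaching one.

For $r=r_0$, $\mathbb E|\widehat Q_{r_0}(\beta_0)|\leq1/n$, because $\mu_t(\beta_0)=0$. At the grid point nearest to $\beta_0$, the criterion is therefore $O_p(N^{-1}+\eta_N)=o_p(c_N)$. Hence $\Pr(\widehat r=r_0)\to1$.

From now on, set $r=r_0$. The preliminary slope is consistent, since
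$$
c\|\widehat\beta^1-\beta_0\|^2\leq Q_r(\widehat\beta^1)\leq c_N+o_p(1).
$$

*3. The score.* Put $\widehat\psi_j(b)=n\sqrt T\,\widehat s_j(b)$. Then
$$
\widehat\psi_j(\beta_0)-\psi_j=\frac1{\sqrt T}\sum_t\big(\partial\bar\xi_{-j,t}(\beta_0)-D_t\big)^*\xi_{jt}(\beta_0).
$$
Condition on the entire history of the opposite half, which is independent of block $j$. In case 4(b), the summands are martingale differences. In case 4(a), there is a fixed number of them. In both cases,
$$
\mathbb E\|\widehat\psi_j(\beta_0)-\psi_j\|^2\leq C/n. \tag{C.2}
$$
Within each half, these differences are conditionally independent and centered, so their sum is $O_p(1)$. Consequently,
$$
\nabla\widehat Q_r(\beta_0)=\frac1{n\sqrt T}\Big(\sum_{j=1}^{2n}\psi_j+O_p(1)\Big).
$$
By Lemma A.3 and Lyapunov's theorem, $(2n\,\Omega_\beta)^{-1/2}\sum_j\psi_j\overset d\to\mathcal N(0,I_K)$.

*4. Newton steps.* The third derivatives of $Q_r$ are bounded. By Lemma A.3 and (C.1), $\nabla^2\widehat Q_r\succeq cI$ on a fixed ball around $\beta_0$, with probability approaching one. Since $\nabla\widehat Q_r(\beta_0)=o_p(1)$, this ball contains a unique stationary point $\widetilde\beta$, which is consistent. Expanding the gradient gives
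$$
\sqrt{2nT}\,(\widetilde\beta-\beta_0)=-\Sigma_\beta^{-1}\frac1{\sqrt{2n}}\sum_j\psi_j+o_p(1).
$$

Inside the ball, Newton's iterates satisfy $\|b^{k+1}-\widetilde\beta\|\leq L\|b^k-\widetilde\beta\|^2$ with $L=O_p(1)$. The initial error is $o_p(1)$. With probability approaching one, the iterates thus stay in the ball and each step at least halves the error. Hence $\widehat\beta-\widetilde\beta=o_p((NT)^{-1})$.

*5. The variance estimator.* The derivative bounds of Step 1 give
$$
\|\widehat\psi_j(\widehat\beta)-\widehat\psi_j(\beta_0)\|\leq L_j\sqrt T\,\|\widehat\beta-\beta_0\|,\qquad \mathbb EL_j^2\leq C .
$$
Since $\sqrt T\|\widehat\beta-\beta_0\|=O_p(N^{-1/2})$, this and (C.2) imply $n^{-1}\sum_j\|\widehat\psi_j(\widehat\beta)-\psi_j\|^2=o_p(1)$.

The $\psi_j$ have bounded fourth moments, so $(2n)^{-1}\sum_j\widehat\psi_j(\widehat\beta)\widehat\psi_j(\widehat\beta)'=\Omega_\beta+o_p(1)$. Together with (C.1), this yields
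$$
2nT\,\widehat V=\Sigma_\beta^{-1}\Omega_\beta\Sigma_\beta^{-1}+o_p(1).
$$
By Lemma A.3, every subsequence has a further subsequence along which $\Sigma_\beta$ and $\Omega_\beta$ converge to positive definite limits. Slutsky's lemma along such subsequences completes the proof. ∎

### C.2 Proof of Theorem 4.1

(a) Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the period-$t$ errors of the first half. Then $\widetilde D_t(\beta_0)$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the second-half vectors $\xi_{jt}(\beta_0)$ are independent and centered, by Assumption 1 and Lemma 2.1. They are also $\mathcal G_{t+1}$-measurable.

The $nT$ vectors $\widetilde D_t(\beta_0)^*\xi_{jt}(\beta_0)$ are therefore orthogonal in $L^2$, and each has norm at most one. This gives $\mathbb E\|S(\beta_0)\|^2\leq1/(nT)$. In the same way, $\mathbb ER(\beta_0)\leq1/n$. Two applications of Markov's inequality prove the claim.

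(b) The argument for (C.1) gives $\sup_{\mathcal B}|R-Q_G|=o_p(1)$. By Lemma A.3, $\sup_{b\in\mathcal C}\|b-\beta_0\|=o_p(1)$. For $b\in\mathcal C$, put $\Delta=b-\beta_0$ and write
$$
S(b)-S(\beta_0)=\frac1T\sum_t\big(\widetilde D_t(b)-\widetilde D_t(\beta_0)\big)^*\bar\xi_{2t}(b)+\frac1T\sum_t\widetilde D_t(\beta_0)^*\big(\bar\xi_{2t}(b)-\bar\xi_{2t}(\beta_0)\big).
$$
The map $D\mapsto D/(1+\|D\|)$ is Lipschitz. By Cauchy–Schwarz, the first term is at most $O_p(1)\|\Delta\|R(b)^{1/2}=o_p(\|\Delta\|)$.

By Taylor expansion and Step 1 of Section C.1, the second term is $\widetilde\Sigma\Delta+o_p(\|\Delta\|)$, where
$$
\widetilde\Sigma=\frac1T\sum_t\frac{D_t^*D_t}{1+\|D_t\|}\succeq cI .
$$
Both remainders are uniform over $b\in\mathcal C$. Hence
$$
(c-o_p(1))\|\Delta\|\leq\|S(b)\|+\|S(\beta_0)\|=O_p((NT)^{-1/2}).\qquad∎
$$

### C.3 Proof of Theorem 4.2

**(a)** The operator $\bar M=\mathbb E[\widehat M(\beta_0)\mid\mathcal F_1]$ is a sum of one rank-one term per group. By Weyl's inequality,
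$$
\sigma_{G+1}(\widehat M(\beta_0))\leq Z:=\|\widehat M(\beta_0)-\bar M\| .
$$
Conditional independence gives $\mathbb E[Z\mid\mathcal F_1]\leq N^{-1/2}$. By (2.1), changing one error changes $Z$ by at most $\sqrt2/N$. McDiarmid's inequality yields $\Pr(Z>N^{-1/2}+\lambda\mid\mathcal F_1)\leq e^{-N\lambda^2}$, which proves (a).

**(b)** For a smooth Hilbert-valued function $F$ on a box containing $\mathcal B$,
$$
\sup_b\|F(b)\|\leq C\sum_{\kappa\in\{0,1\}^K}\int\|\partial^\kappa F(b)\|\,db .
$$
This follows from the fundamental theorem of calculus, applied in each coordinate. Take $F=\widehat M-M$. Each of its derivatives is a centered average of bounded i.i.d. vectors, so
$$
\mathbb E\sup_{b\in\mathcal B}\|\widehat M(b)-M(b)\|\leq CN^{-1/2}. \tag{C.3}
$$
By Weyl's inequality, it now suffices to show that $\sigma_{G+1}(M(b))\geq c\|b-\beta_0\|^m$ on $\mathcal B$.

Write $\beta_0-b=\varepsilon e$ with $\|e\|=1$. Expanding (A.1) gives, uniformly in $e$,
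$$
M(b)=\sum_{g}\sum_{|\kappa|\leq m}\frac{\varepsilon^{|\kappa|}}{\kappa!}\,A\big((xe)^\kappa p_g\big)\otimes\partial^\kappa H(\alpha_g)+O(\varepsilon^{m+1}).
$$
The first factors are linearly independent by (F1) and Assumption 5, and the second by (F2). By continuity in $e$ and compactness of the sphere, both Gram matrices have eigenvalues of at least $c$.

The sum has $G_0\binom{d+m}{d}>G$ terms. For $\varepsilon\le1$, it therefore has more than $G$ singular values of at least $c\varepsilon^m$. This proves the bound for small $\varepsilon$.

Assumption 5 also implies that $xe$ has infinite support. By Lemma A.2(a), $M(b)$ has infinite rank for $b\ne\beta_0$. Continuity and compactness give the bound on the rest of $\mathcal B$.

**(c)** The proof constructs a nearby model with a different slope by splitting each group into $L=\binom{d+m-1}{d}$ subgroups. By the definition of $m$, $G_0L\leq G$. Fix a unit vector $e$ and put $z=xe$.

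*1. Splitting probabilities.* Choose nodes $\nu_1,\dots,\nu_L\in\mathbb R^d$ at which interpolation by polynomials of degree less than $m$ is unique. Let $\ell_j$ be the Lagrange basis, let $\nu$ be uniform on the nodes, and set $w_j(z)=\mathbb E\,\ell_j(z+\nu)$.

Then $w_j(0)=1/L$. Dilating the nodes by $\lambda$ replaces $w_j(z)$ by $w_j(z/\lambda)$. Since $z$ is bounded, the nodes can be chosen so that $w_j>0$ on its support. For every polynomial $q$ of degree less than $m$,
$$
\sum_jw_j(z)q(\nu_j)=\mathbb E\,q(z+\nu). \tag{C.4}
$$
In particular, the weights sum to one.

*2. Adjusting the error law.* Let $\pi$ be the polynomial of degree less than $m$ such that $\pi(s)\,\mathbb Ee^{-s'\nu}=1+O(\|s\|^m)$. By (C.4),
$$
\pi(s)\sum_jw_j(z)e^{-s'\nu_j}=e^{-s'z}+O(\|s\|^m). \tag{C.5}
$$
Define
$$
f_\varepsilon=\pi(\varepsilon\partial)f,\qquad k_z=\sum_jw_j(z)f_\varepsilon(\cdot-\varepsilon\nu_j),\qquad f^z=f(\cdot-\varepsilon z).
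$$
By (C.5), the Taylor expansions of $k_z$ and $f^z$ in $\varepsilon$ agree through order $m-1$. The remainders involve only derivatives of $f$ of order $m$. For small $\varepsilon$, uniformly in $z$, this gives
$$
|k_z-f^z|\leq C_1\varepsilon^m\Lambda f,\qquad|f_\varepsilon-f|+|f^z-f|\leq C_1\varepsilon\Lambda f . \tag{C.6}
$$

The derivatives of $f$ up to order $m$ are integrable, so $\int f_\varepsilon=1$. The function $f_\varepsilon$ can be negative only where $C_1\varepsilon\Lambda>1$. Hence
$$
\int(f_\varepsilon)_-\leq\mathbb E\big[C_1\varepsilon\Lambda(v)\,\mathbf 1\{C_1\varepsilon\Lambda(v)>1\}\big]\leq C\varepsilon^{2m}.
$$
The density $\tilde f=(f_\varepsilon)_+/\int(f_\varepsilon)_+$ therefore satisfies $\|\tilde f-f_\varepsilon\|_{L^1}\leq C\varepsilon^{2m}$.

*3. The alternative model.* Draw $(x,g)$ as in the true model, and then draw $j$ with probability $w_j(z)$. Give group $(g,j)$ the effect $\alpha_g+\varepsilon\nu_j$. Use the slope $b=\beta_0-\varepsilon e$ and an independent error with density $\tilde f$. This model satisfies Assumption 2 and has at most $G$ groups.

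Given $(x,g)$, the variable $y-xb-\alpha_g$ has density $f^z$ in the true model. In the alternative, it has density $\tilde k_z=\sum_jw_j(z)\tilde f(\cdot-\varepsilon\nu_j)$.

*4. Hellinger distance.* By Step 2,
$$
\int\big(\tilde k_z^{1/2}-(k_z)_+^{1/2}\big)^2\leq\|\tilde k_z-k_z\|_{L^1}\leq C\varepsilon^{2m}.
$$
Where $C_1\varepsilon\Lambda\leq1/2$, (C.6) gives $f^z\geq f/2$, and hence
$$
\big((k_z)_+^{1/2}-(f^z)^{1/2}\big)^2\leq\frac{(k_z-f^z)^2}{f^z}\leq C\varepsilon^{2m}\Lambda^2f .
$$
Elsewhere, the left side is at most $|k_z-f^z|\leq C\varepsilon^{2m}\Lambda^{m+1}f$. Both bounds are integrable, since $\Lambda\ge1$ and $2\le m+1\leq2m$.

The squared Hellinger distance between the two laws of $(x,y)$ is thus at most $C\varepsilon^{2m}$. The total variation distance between the two samples is at most $(CN\varepsilon^{2m})^{1/2}$.

*5. Conclusion.* Take $\varepsilon=cN^{-1/(2m)}$, with $c$ small enough that this distance is at most $\zeta$. For large $N$, $b\in\mathcal B$. In the true model, $\mathcal C'$ contains $\beta_0$ with probability at least $1-\gamma$, and it contains $b$ with probability at least $1-\gamma-\zeta$. With probability at least $1-2\gamma-\zeta$ it contains both, and its diameter is then at least $\varepsilon$. ∎
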